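# The Ergodic Processes That Obey the Vapnik–Chervonenkis Theorem Do Not Form a Borel Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent observations, a class satisfies a uniform strong law exactly when its random entropy is $o(n)$. Nobel showed that this equivalence can fail under ergodic sampling. We prove that the ergodic processes for which it holds form a complete coanalytic set, even when a non-atomic marginal and an arbitrarily fast $\rho^*$-mixing rate are prescribed. Thus no Borel condition on the dependence is both necessary and sufficient. For classes of functions we give an exact criterion in terms of couplings.

**Key Words:** Uniform strong law, random entropy, symmetrization, stationary ergodic processes, complete coanalytic set.

## 1 Introduction

A uniform strong law allows one to choose a set or function after seeing the data and still rely on its sample average. For independent data, the existence of such a law can be read from the combinatorics of the sample.

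Let $\{X_i\}$ be a stationary ergodic process with values in a Polish space $\mathcal X$ and marginal $P$, and let $P_n$ be the empirical measure of $X_0,\dots,X_{n-1}$. For a countable class $\mathcal C$ of Borel sets, let $\Delta_n^{\mathcal C}$ be the number of distinct sets $\{0\le i<n: X_i\in C\}$ with $C\in\mathcal C$. Vapnik and Chervonenkis (1971) proved that, for an i.i.d. process,

$$\sup_{C\in\mathcal C}|P_n(C)-P(C)|\to0\quad\text{w.p.1} \tag{1}$$

if and only if

$$\tfrac1n\log\Delta_n^{\mathcal C}\to0\quad\text{in probability.} \tag{2}$$

They treated classes of functions in 1981, and Talagrand (1987) described the classes for which (1) fails.

Yu (1994) and Peškir and Yukich (1994) derived uniform laws from random entropy conditions under absolute regularity. Nobel and Dembo (1993) transferred i.i.d. uniform laws to absolutely regular processes. Nobel (1995), the work closest to ours, used Rokhlin towers to show that (2) need not imply (1) for an ergodic process. Peškir and Weber (1992) gave criteria for a fixed class and a fixed process. Adams and Nobel (2010) and van Handel (2013) found conditions on a class that give a uniform law for every ergodic process.

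These results leave open the question raised by Nobel's example: *which processes have the property that the entropy test is correct for every class?* Section 3 shows that no condition of the usual kind describes them. They do not form a Borel set, whether one considers classes of sets or of functions. The use of non-Borel sets to rule out a classification follows Foreman, Rudolph and Weiss (2011), who studied isomorphism of ergodic transformations. Section 4 answers the question for classes of functions by a coupling criterion, which is necessarily not Borel.

## 2 Preliminaries

A *class* is a nonempty countable family $\mathcal F$ of Borel functions from $\mathcal X$ to $[-1,1]$. Sets are identified with their indicators. For a signed measure $\nu$, put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f|$, and let $\|\nu\|_{TV}$ be the total variation norm. The class satisfies the *uniform law* if $\|P_n-P\|_{\mathcal F}\to0$ with probability one.

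Let $N_n(\eta)$ be the least number of $L^1(P_n)$-balls of radius $\eta$, centered in $\mathcal F$, that cover $\mathcal F$. The class satisfies the *entropy condition* if $n^{-1}\log N_n(\eta)\to0$ in probability for each $\eta>0$. For sets this is the same as (2). Indeed, $N_n(\eta)\le\Delta_n^{\mathcal C}\le N_n(\eta)e^{nh(\eta)}$ for $\eta\le1/2$, where $h$ is the binary entropy function.

**Theorem A (Vapnik and Chervonenkis)** *Along an i.i.d. process, a class satisfies the uniform law if and only if it satisfies the entropy condition.*

A process *obeys Theorem A* if this equivalence holds along it for every class.

Let $\varepsilon_0,\varepsilon_1,\dots$ be independent fair signs, independent of the process, and define

$$S_n=\frac1n\sum_{i=0}^{n-1}\varepsilon_i\delta_{X_i},\qquad D_n(\mathcal F)=E\|P_n-P\|_{\mathcal F},\qquad R_n(\mathcal F)=E\|S_n\|_{\mathcal F}.$$

By stationarity, $nD_n$ and $nR_n$ are subadditive. Hence $D_{kn}\le D_n$ and $R_{kn}\le R_n$, and the two sequences converge to their infima $D(\mathcal F)$ and $R(\mathcal F)$. Both limits vanish for finite classes. The next lemma is standard; see Steele (1978), and Ledoux and Talagrand (1991) for the inequalities used.

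**Lemma 1** *The uniform law is equivalent to $D(\mathcal F)=0$. The entropy condition is equivalent to $R(\mathcal F)=0$.*

**Proof:** Kingman's theorem gives $\|P_n-P\|_{\mathcal F}\to D(\mathcal F)$ almost surely.

Let $\hat R_n\le1$ be the conditional expectation of $\|S_n\|_{\mathcal F}$ given the sample. Define $\hat G_n$ in the same way with standard normal variables $g_i$ in place of the signs. The maximal inequality for finite families, Sudakov's inequality and the contraction principle give, for an absolute constant $c$ and all $\eta,K>0$,

$$\hat R_n\le\eta+\sqrt{\frac{2\log(2N_n(\eta))}{n}},\qquad c\eta\sqrt{\frac{\log N_n(\eta)}n}\le\hat G_n\le K\hat R_n+E|g_0|I\{|g_0|>K\}.$$

The second assertion follows. □

Processes will be indexed by $\mathbb Z$, and $X_A$ denotes $(X_t)_{t\in A}$. The coefficient $\rho^*(n)$ is the supremum of the correlations between square integrable functions of $X_A$ and of $X_B$, over all finite sets $A,B$ at distance at least $n$. If $\rho^*(n)\to0$, the process is strongly mixing and therefore ergodic (*cf.* Bradley (2005)). Let $\mathcal M(P)$ be the Polish space of stationary ergodic laws with marginal $P$, under weak convergence.

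A subset of a Polish space is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. Borel sets are both. A coanalytic set is *complete* if every coanalytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map.

A *node* is a nonempty finite sequence $s=(s_1,\dots,s_d)$ of positive integers. A *tree* is a set of nodes that contains the nonempty initial segments of its members. Trees form a closed subset of $\{0,1\}^{\{\text{nodes}\}}$. A tree is *well founded* if it has no infinite branch.

**Lemma A** (Kechris (1995), Sections 27.A and 32.B) *The set of well founded trees is complete coanalytic. In particular, it is not analytic.*

We also use the following covariance identity.

**Lemma B** (Last and Penrose (2011), Theorem 1.1) *Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\lambda$. For a square integrable function $Y$ of $\Pi$, put*

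$$Y_k(y_1,\dots,y_k)=E\sum_{K\subseteq\{1,\dots,k\}}(-1)^{k-|K|}\,Y\Big(\Pi+\sum_{i\in K}\delta_{y_i}\Big).$$

*Then $Y_k\in L^2(\lambda^k)$, and any two such functions satisfy $\operatorname{Cov}(Y,Y')=\sum_{k\ge1}\langle Y_k,Y'_k\rangle/k!$.*

## 3 A Family of Counterexamples

**Theorem 1** *Let $P$ be non-atomic and let $r_n\in(0,1]$ tend to zero. There is a continuous map $\mathcal T\mapsto X^{\mathcal T}$ from trees into $\mathcal M(P)$ such that*

*a. every $X^{\mathcal T}$ satisfies $\rho^*(n)\le r_n$ for all $n\ge1$;*

*b. if $\mathcal T$ has an infinite branch, there is a countable class $\mathcal C$ of sets such that, along $X^{\mathcal T}$,*

$$\tfrac1n\log E\Delta_n^{\mathcal C}\to0\qquad\text{and}\qquad\|P_n-P\|_{\mathcal C}=1\ \text{ for all }n\text{, w.p.1;}$$

*c. if $\mathcal T$ is well founded, $X^{\mathcal T}$ obeys Theorem A.*

Let $\mathcal G\subseteq\mathcal M(P)$ be the set of processes that obey Theorem A. Let $\mathcal G'\supseteq\mathcal G$ be the set of those for which (2) implies (1) for every countable class of sets.

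**Corollary 1** *If $P$ is non-atomic, then $\mathcal G$ and $\mathcal G'$ are complete coanalytic, and no set lying between them is analytic.*

Each standard mixing coefficient is a Borel function of the law of the process. Any condition built from such functions by limits and countable quantifiers defines a Borel set. No such condition can therefore be necessary and sufficient for the entropy test. By part a, this remains so among processes with any prescribed $\rho^*$-mixing rate.

The processes are superpositions of labelled particles, each visible at finitely many times. As in Nobel's example, long intervals of time spoil the uniform law at little cost in entropy. We mix the intervals with much more frequent sparse patterns, whose density is controlled by the tree.

For each $d\ge1$ choose $\theta_d\in(0,1)$ such that

$$(1+\theta_d)^{2d}\le2,\qquad 4d\theta_d\le\min_{n\le d}r_n^2. \tag{3}$$

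Given a node $s$ of length $d$, put $k_i=\max(s_1,\dots,s_i)$. Call $I\subseteq\mathbb Z$ *$s$-sparse* if, for each $i\le d$, it has at most $k_i$ points in every interval of $ik_i$ integers. An *$s$-pattern* is a nonempty subset of an interval of $d$ integers that is either $s$-sparse or itself an interval. Put

$$w_s(I)=\theta_d^{\,|I|-d}\ \text{ if $I$ is an $s$-pattern},\qquad w_s(I)=0\ \text{ otherwise}.$$

The number $\Lambda_s=\sum_{I\ni0}w_s(I)$ is finite and at least 1. Fix an integer $L_s\ge2^d\Lambda_s^2$. The *labels* of $s$ are the pairs $\ell=(s,a)$ with $1\le a\le L_s$.

Now fix a tree $\mathcal T$. For a label $\ell=(s,a)$ and a finite nonempty set $I\subseteq\mathbb Z$, define

$$\lambda(\ell,I)=\begin{cases}w_s(I)/L_s&\text{if }s\in\mathcal T,\\ \Lambda_s/L_s&\text{if }s\notin\mathcal T\text{ and }|I|=1,\\ 0&\text{otherwise.}\end{cases}$$

Let $\Pi(\ell,I)$ be independent Poisson variables with these means. We regard $\Pi(\ell,I)$ as the number of particles with label $\ell$ and pattern $I$. Define $X_t=(X_t(\ell))_\ell$ by

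$$X_t(\ell)=\sum_{I\ni t}\Pi(\ell,I).$$

This process is stationary. Its marginal is the product of the Poisson laws with means $\Lambda_s/L_s$, and does not depend on $\mathcal T$. These means are at most 1 and have infinite sum, so the marginal is non-atomic. One fixed measure isomorphism therefore carries it to $P$. Under this identification the process is $X^{\mathcal T}$.

**Proposition 1** *The process $X^{\mathcal T}$ satisfies $\rho^*(n)\le r_n$, and its law depends continuously on $\mathcal T$.*

**Proof:** Let $A,B$ be finite sets at distance at least $n$. Let $H_A$ be the closed subspace of $L^2(\lambda)$ consisting of functions that depend only on $(\ell,I\cap A)$ and vanish when $I\cap A=\emptyset$. Define $H_B$ likewise, and take $g\in H_A$ and $g'\in H_B$.

Only pairs $(\ell,I)$ with $I$ meeting both $A$ and $B$ contribute to $\langle g,g'\rangle$. For such a pair, the node of $\ell$ lies in $\mathcal T$ and has length $d>n$. Deleting $\min I$ leaves a pattern $I'$ with $\lambda(\ell,I)=\theta_d\lambda(\ell,I')$, and each $I'$ arises from at most $d$ patterns $I$.

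If $\min I\notin A$, then $g(\ell,I)=g(\ell,I')$. By (3), the sum of $\lambda g^2$ over the contributing pairs with $\min I\notin A$ is at most $r_n^2\|g\|^2/4$. The remaining pairs have $\min I\notin B$, and the same bound holds there for $g'$. Cauchy–Schwarz gives

$$|\langle g,g'\rangle|\le r_n\|g\|\,\|g'\|.$$

So the product of the orthogonal projections onto $H_A$ and $H_B$ has norm at most $r_n$. If $Y$ is a function of $X_A$ and $Y'$ is a function of $X_B$, the kernels in Lemma B satisfy $Y_k\in H_A^{\otimes k}$ and $Y_k'\in H_B^{\otimes k}$. Hence $|\langle Y_k,Y'_k\rangle|\le r_n^k\|Y_k\|\,\|Y'_k\|$. Summing over $k$ shows that the correlation of $Y$ and $Y'$ is at most $r_n$.

If $\mathcal T_p\to\mathcal T$, the joint law of any finitely many coordinate processes $X_\cdot(\ell)$ is eventually the same for $\mathcal T_p$ as for $\mathcal T$. A bounded Borel function can be approximated in $L^1(P)$ by functions of finitely many coordinates with the same bound. As the marginal is fixed, $E\prod_{|t|\le n}g_t(X_t)$ converges for all bounded Borel $g_t$. This gives continuity. □

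**Proposition 2** *Let $\mathcal N\subseteq\mathcal T$ be an infinite set of nodes of distinct lengths. Let $\mathcal C$ consist of the sets $C_\ell=\{x:x(\ell)\ge1\}$, where $\ell$ runs over the labels of these nodes. Then $\|P_n-P\|_{\mathcal C}=1$ for all $n$, with probability one. If $i\ge3$ and all but finitely many nodes of $\mathcal N$ have the same first $i$ entries, then*

$$\limsup_n\tfrac1n\log E\Delta_n^{\mathcal C}\le h(1/i).$$

**Proof:** For $s\in\mathcal N$ of length $d$, the number of particles with a label of $s$ and pattern $\{0,\dots,d-1\}$ is Poisson with mean 1. These numbers are independent, so almost surely infinitely many are positive. The label of such a particle satisfies $P_n(C_\ell)=1$ for all $n\le d$, whereas $P(C_\ell)\le2^{-d}$. This proves the first assertion.

The set $\{0\le t<n:X_t\in C_\ell\}$ is the union of the patterns of the particles labelled $\ell$, restricted to $[0,n)$. The expected number of labels of nodes in $\mathcal N$ having two or more particles that meet $[0,n)$ is at most

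$$\sum_{s\in\mathcal N}L_s(n\Lambda_s/L_s)^2\le n^2\sum_{d\ge1}2^{-d}=n^2.$$

The exceptional nodes have a finite number $c$ of labels, and all other nodes share the same value of $k_i$. Each label not yet counted gives either an interval or a set of at most $n/i+k_i$ points. Thus

$$E\Delta_n^{\mathcal C}\le c+2n^2+\sum_{j\le n/i+k_i}\binom nj,$$

and the second assertion follows. □

For well founded trees we must control every class, including classes that combine infinitely many labels. The tool is a symmetrization inequality that does not require any two observations to be independent.

Let $Z=(Z_t)_{t\in T}$ be a finite family of random elements of a Polish space. Call $B\subseteq T$ *detachable* if, for each $A\subseteq T\setminus B$, one can couple $Z_A$ with a copy $Z'$ of $Z$ so that

- $(Z_A,Z'_t)$ has the law of $(Z_A,Z_t)$ for each $t\in B$;
- $Z'_t$ is independent of $Z_A$ for each $t\in T\setminus B$.

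Below, $\|\cdot\|$ is the supremum norm of a sequence, and expectations of sequences are taken coordinatewise.

**Lemma 2** *Suppose that $T$ is partitioned into at most $k$ cells, and that every subset of each cell is detachable. For $t\in T$, let $F_t$ be a uniformly bounded sequence of Borel functions with $EF_t(Z_t)=0$. Put*

$$\alpha=E\Big\|\sum_tF_t(Z_t)\Big\|,\qquad\beta=E\Big\|\sum_t\varepsilon_tF_t(Z_t)\Big\|.$$

*Then $\beta\le4k\alpha$ and $\alpha\le6k\beta$.*

**Proof:** Write $Y(A)=\sum_{t\in A}F_t(Z_t)$ and $Y(B|A)=E[Y(B)\mid Z_A]$. If $B$ is detachable and disjoint from $A$, the coupling gives

$$E\Big[\sum_tF_t(Z'_t)\,\Big|\,Z_A\Big]=Y(B|A).$$

Jensen's inequality yields $E\|Y(B|A)\|\le\alpha$. Splitting $A^c$ among the cells gives $E\|Y(A^c|A)\|\le k\alpha$. Since $Y(A)=Y(T|A)-Y(A^c|A)$, we have $E\|Y(A)\|\le(k+1)\alpha$ for every $A$. Therefore $\beta\le2(k+1)\alpha\le4k\alpha$.

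For the other inequality, fix $A$ and let $B$ be the intersection of $A^c$ with a cell. Draw the signs first. Given the signs, draw $(Z_A,Z')$ from the coupling for $B_\varepsilon=\{t\in B:\varepsilon_t=1\}$. Each of $Z_A$ and $Z'$ is independent of the signs, and

$$E\Big[\sum_t\varepsilon_tF_t(Z'_t)\,\Big|\,Z_A,\varepsilon\Big]=Y(B_\varepsilon|A).$$

Averaging the right side over the signs gives $Y(B|A)/2$. Thus $E\|Y(B|A)\|\le2\beta$, and so $E\|Y(A^c|A)\|\le2k\beta$ for every $A$.

Now take signs independent of $Z$ and put $A=\{t:\varepsilon_t=1\}$. Conditioning $\sum_t\varepsilon_tF_t(Z_t)$ on the signs and on $Z_A$ shows that $E\|Y(A)-Y(A^c|A)\|\le\beta$. Hence $E\|Y(A)\|\le(2k+1)\beta$, where the expectation includes $A$. The same holds for $A^c$, so $\alpha\le2(2k+1)\beta\le6k\beta$. □

**Lemma 3** *Let $Z_t$ consist of the coordinates of $X^{\mathcal T}_t$ whose labels belong to a set $\mathcal N$ of nodes, and let $T\subseteq\mathbb Z$ be finite. If $B\subseteq T$ is $s$-sparse for every $s\in\mathcal N\cap\mathcal T$, then $B$ is detachable for $(Z_t)_{t\in T}$.*

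**Proof:** Consider only labels of nodes in $\mathcal N$, and fix $A\subseteq T\setminus B$. Keep the particles whose patterns meet both $A$ and $B$, and replace each such pattern $I$ by $I\cap B$. The result is a Poisson process $\Pi_1$ with intensity

$$\lambda_1(\ell,K)=\sum_{I:\ I\cap B=K,\ I\cap A\ne\emptyset}\lambda(\ell,I).$$

Suppose that this sum is nonzero, and let $s$, of length $d$, be the node of $\ell$. Then $s\in\mathcal T$. The set $K$ is $s$-sparse and lies in an interval of $d$ integers, so it is an $s$-pattern. Each contributing $I$ is obtained from $K$ by adding at least one of fewer than $2d$ possible points. By (3),

$$\lambda_1(\ell,K)\le\big((1+\theta_d)^{2d}-1\big)\lambda(\ell,K)\le\lambda(\ell,K).$$

Let $\Pi_2$ be a Poisson process of intensity $\lambda-\lambda_1$, independent of $\Pi$. Form $Z'$ from $\Pi_1+\Pi_2$ as $Z$ is formed from $\Pi$. Then $Z'$ is a copy of $Z$. For $t\notin B$, the variable $Z'_t$ depends only on $\Pi_2$, and so is independent of $Z_A$.

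For $t\in B$, let $O_t$ count, by label, the particles of $\Pi$ whose patterns contain $t$ and meet $A$. Each of $Z_t-O_t$ and $Z'_t-O_t$ is independent of $(Z_A,O_t)$ and has independent Poisson coordinates. Their means agree because $EZ_t=EZ'_t$. Hence $(Z_A,Z'_t)$ has the law of $(Z_A,Z_t)$. □

**Proposition 3** *Let $\mathcal T$ be well founded. For every sequence $m_1,m_2,\dots$ of positive integers there is a finite $J$ such that, along $X^{\mathcal T}$, every class satisfies*

$$D(\mathcal F)\le12\sum_{j=1}^Jj\,R_{m_j}(\mathcal F),\qquad R(\mathcal F)\le8\sum_{j=1}^Jj\,D_{m_j}(\mathcal F). \tag{4}$$

**Proof:** Let $\mathcal N_0$ be the set of $s\in\mathcal T$ with $s_i\le m_i$ for every entry $s_i$. It is a finitely branching tree with no infinite branch, so it is finite by König's lemma. Choose $J\ge1$ larger than the length of each of its nodes.

Every other node of $\mathcal T$ has a first index $j$ with $s_j>m_j$, and $j\le J$. Put that node in $\mathcal N_j$. Put the nodes outside $\mathcal T$ in $\mathcal N_1$. Grouping the coordinates accordingly gives $X_t=(Z^0_t,\dots,Z^J_t)$, where the processes $Z^j$ are independent.

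Fix $j\ge1$ and partition $T=\{0,\dots,m_j-1\}$ into residue classes modulo $j$. Let $B$ be a subset of one class, and let $s\in\mathcal N_j\cap\mathcal T$. For $i\le j$, an interval of $ik_i$ integers contains at most $k_i$ points of $B$. For $i>j$, we have $|B|\le m_j<s_j\le k_i$. So $B$ is $s$-sparse. By Lemma 3, the hypothesis of Lemma 2 holds for $(Z^j_t)_{t\in T}$ with $k=j$.

Enumerate $\mathcal F$ as a sequence $F$ of functions. On uniformly bounded sequences, $D_n$, $R_n$, $D$ and $R$ are seminorms. Let $E_j$ be the operator that integrates out the $j$th group of coordinates with respect to its marginal law. Then $(E_jF)(X_t)$ is the conditional expectation of $F(X_t)$ given the processes $Z^i$, $i\ne j$. Consequently $E_j$ increases neither $D_n$ nor $R_n$. Write

$$F=G_0+\sum_{j=1}^JG_j,\qquad G_0=E_J\cdots E_1F,\qquad G_j=(1-E_j)E_{j-1}\cdots E_1F.$$

For $j\ge1$, condition on the processes $Z^i$, $i\ne j$. The variables $G_j(X_t)$ become centered functions of $Z^j_t$. Applying Lemma 2 and taking expectations gives

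$$D(G_j)\le D_{m_j}(G_j)\le6j\,R_{m_j}(G_j)\le12j\,R_{m_j}(F),$$

and in the same way $R(G_j)\le8j\,D_{m_j}(F)$.

Finally, $G_0$ depends only on $Z^0_t$, which takes countably many values. For any finite set $K$ of these values, the ergodic theorem bounds both $D(G_0)$ and $R(G_0)$ by $2\Pr\{Z^0_0\notin K\}$. So both vanish, and (4) follows by summation. □

**Proof of Theorem 1:** Continuity and part a are Proposition 1. For part b, apply Proposition 2 to the nodes of an infinite branch; its hypothesis then holds for every $i\ge3$.

For part c, suppose that $R(\mathcal F)=0$. Given $\eta>0$, choose $m_j$ with $jR_{m_j}(\mathcal F)\le\eta2^{-j}$. Then (4) gives $D(\mathcal F)\le12\eta$, so $D(\mathcal F)=0$. The second inequality in (4) gives the converse in the same way. Lemma 1 completes the proof. □

**Proof of Corollary 1:** Let $\mathcal B$ be the Polish space of functions in $L^1(P)$ bounded by 1. For a class $\{f_1,\dots,f_p\}$, the quantities $D_n$ and $R_n$ are Lipschitz on $\mathcal B^p$, uniformly in the law of the process. They are continuous in the law when the $f_i$ are continuous. By density they are jointly continuous on $\mathcal M(P)\times\mathcal B^p$.

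Taking a supremum over $p$ and an infimum over $n$ shows that $D$ and $R$ are Borel on $\mathcal M(P)\times\mathcal B^{\mathbb N}$. The complement of $\mathcal G$ is the projection of the Borel set on which exactly one of them vanishes. The complement of $\mathcal G'$ is the projection of the Borel set on which $R=0<D$ and every $f_i$ is an indicator. So $\mathcal G$ and $\mathcal G'$ are coanalytic.

By Theorem 1, the preimage under $\mathcal T\mapsto X^{\mathcal T}$ of any set between $\mathcal G$ and $\mathcal G'$ is the set of well founded trees. Apply Lemma A. □

The construction also shows that Theorem A can hold although small entropy gives no control of the discrepancy.

**Corollary 2** *There is a $\rho^*$-mixing process that obeys Theorem A and has the following property. For every $\eta>0$, some countable class of sets satisfies $\limsup_n n^{-1}\log E\Delta_n^{\mathcal C}\le\eta$ and $D(\mathcal C)=1$.*

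**Proof:** Let $s^{i,p}$ consist of $i$, then $i-1$ ones, then $p$, then $p$ ones. The initial segments of these nodes, over all $i,p\ge1$, form a well founded tree. Apply Theorem 1c, and apply Proposition 2 to $\{s^{i,p}:p\ge1\}$ with $i$ large. □

## 4 An Exact Criterion

Return to an arbitrary stationary ergodic process. Put

$$\xi_n=(X_0,\dots,X_{n-1},\varepsilon_0,\dots,\varepsilon_{n-1}),\qquad W_n=\varepsilon_0(P_n-P).$$

Both $W_n$ and $S_n$ are functions of $\xi_n$. They are symmetric in distribution and have total variation at most 2.

Let $(U,V)$ be either $(W,S)$ or $(S,W)$. Write $U\preceq V$ if the following holds. For every $\delta>0$ and every infinite sequence $m_1,m_2,\dots$ of positive integers, there are integers $n,J$ and a coupling of $\xi_n$ with copies $\xi^1,\dots,\xi^J$ of $\xi_{m_1},\dots,\xi_{m_J}$ such that

$$E\Big\|U_n-\sum_{j=1}^JE[V^j\mid\xi_n]\Big\|_{TV}\le\delta. \tag{5}$$

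Here $V^j$ is the measure $V_{m_j}$ formed from $\xi^j$. This condition refers only to the law of the process.

**Theorem 2** *For a stationary ergodic process,*

*a. the entropy condition implies the uniform law for every class if and only if $W\preceq S$;*

*b. the uniform law implies the entropy condition for every class if and only if $S\preceq W$.*

*Thus the process obeys Theorem A if and only if both relations hold.*

Put $u_n(\mathcal F)=E\|U_n\|_{\mathcal F}$ and $v_n(\mathcal F)=E\|V_n\|_{\mathcal F}$, and denote their limits by $u(\mathcal F)$ and $v(\mathcal F)$. The first step is a separation argument in the manner of Strassen (1965). It produces finite classes, which the second step combines into one counterexample.

**Proposition 4** *If $U\preceq V$ fails, there are $c>0$, integers $M_k$, and finite classes $\mathcal F_l=-\mathcal F_l$ such that*

$$u_n(\mathcal F_l)\ge c\quad(n\le l),\qquad v_{M_k}(\mathcal F_l)\le2^{1-k}\quad(k\le l). \tag{6}$$

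**Proof:** Take $\delta\le1$ and $(m_j)$ for which (5) is impossible. By a Borel embedding we may assume that $\mathcal X$ is the Cantor set. Fix $q\ge1$, and put $n=q!$, $J=q$ and $\xi=\xi_n$.

The couplings in (5) form a compact convex set. Consider locally constant functions $\varphi(x,y)=\varphi_x(y)$ with values in $[-1,1]$, where $x\in\mathcal X^n\times\{\pm1\}^n$ and $y\in\mathcal X$. The left side of (5) is the supremum over these functions of

$$E\Big[U_n\varphi_\xi-\sum_{j\le q}V^j\varphi_\xi\Big].$$

This expression is affine and continuous in the coupling and in $\varphi$. By the minimax theorem (Sion (1958)), one $\varphi$ makes it exceed $\delta$ for every coupling. Couplings of $\xi$ with the individual $\xi^j$ can be joined, so

$$E\,U_n\varphi_\xi>\delta+\sum_{j\le q}c_j(q), \tag{7}$$

where $c_j(q)$ is the maximum of $E\,V^j\varphi_\xi$ over couplings of $\xi$ and $\xi^j$.

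The random function $\varphi_\xi$ takes values in a finite class $\mathcal H$, and the vector $(V^jf)_{f\in\mathcal H}$ takes finitely many values. Duality for the finite transportation problem gives $a_j:\mathcal H\to\mathbb R$ such that

$$c_j(q)=E\,a_j(\varphi_\xi)+E\max_{f\in\mathcal H}\big(V^jf-a_j(f)\big). \tag{8}$$

Add a constant to $a_j$ so that its minimum is zero. Since $EV^jf=0$ for each $f$, both terms on the right of (8) are then nonnegative. By (7), $\sum_{j\le q}c_j(q)\le2$.

Pass to a subsequence of $q$ along which every $c_j(q)$ converges. The limits are summable, so there are indices $j(k)$ whose limits are less than $\delta4^{-k}/8$. Put $M_k=m_{j(k)}$.

Given $l$, choose $q\ge\max(l,j(1),\dots,j(l))$ with $c_{j(k)}(q)<\delta4^{-k}/8$ for all $k\le l$. For this $q$, define

$$\mathcal H_l=\{f\in\mathcal H:\ a_{j(k)}(f)\le2^{-k}\text{ for all }k\le l\}.$$

By (8) and Markov's inequality, $\Pr\{\varphi_\xi\notin\mathcal H_l\}\le\delta/8$. In particular $\mathcal H_l$ is nonempty. As $|U_nf|\le2$, it follows from (7) and (8) that

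$$E\max_{f\in\mathcal H_l}U_{q!}f\ge\delta/2,\qquad E\max_{f\in\mathcal H_l}V_{M_k}f\le2^{1-k}\quad(k\le l).$$

Let $\mathcal F_l=\{(f-g)/2:f,g\in\mathcal H_l\}$. By symmetry of the random measures, these two expectations equal $u_{q!}(\mathcal F_l)$ and $v_{M_k}(\mathcal F_l)$. Every positive integer up to $l$ divides $q!$, so (6) holds with $c=\delta/2$. □

The union of the classes $\mathcal F_l$ need not have $v=0$, since different classes may be large on different samples. Averaging the classes first removes this difficulty.

**Proposition 5** *If finite symmetric classes satisfy (6), there is a class $\mathcal F$ with $v(\mathcal F)=0$ and $u(\mathcal F)\ge c$.*

**Proof:** The vectors $\big(2^{-k}\|V_{M_k}\|_{\mathcal F_l}\big)_{k\ge1}$, indexed by $l$, form a bounded sequence in a Hilbert sum of $L^2$ spaces. By weak compactness and Mazur's lemma, there are finitely supported probability vectors $(b_{pl})_{l\ge p}$ for which the corresponding averages converge in norm as $p\to\infty$. After passing to a subsequence, each coordinate converges almost surely. Define

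$$\mathcal K_p=\Big\{\sum_lb_{pl}f_l:f_l\in\mathcal F_l\Big\},\qquad\mathcal F=\bigcup_p\mathcal K_p.$$

Each $\mathcal K_p$ is finite, and symmetry gives $\|\nu\|_{\mathcal K_p}=\sum_lb_{pl}\|\nu\|_{\mathcal F_l}$ for every $\nu$. Hence $u_n(\mathcal F)\ge u_n(\mathcal K_n)\ge c$ for all $n$.

Since $v$ vanishes on finite classes, for every $k$ and $p$ we have

$$v(\mathcal F)\le v\Big(\bigcup_{p'\ge p}\mathcal K_{p'}\Big)\le E\sup_{p'\ge p}\|V_{M_k}\|_{\mathcal K_{p'}}.$$

The variables under the supremum are bounded and converge almost surely. Letting $p\to\infty$ gives $v(\mathcal F)\le\lim_pv_{M_k}(\mathcal K_p)\le2^{1-k}$. As $k$ is arbitrary, $v(\mathcal F)=0$. □

**Proof of Theorem 2:** By Lemma 1, we must show that $U\preceq V$ holds exactly when $v(\mathcal F)=0$ implies $u(\mathcal F)=0$ for every class. If the relation fails, Propositions 4 and 5 give a counterexample. If it holds, (5) and Jensen's inequality give

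$$u(\mathcal F)\le u_n(\mathcal F)\le\delta+\sum_{j\le J}v_{m_j}(\mathcal F) \tag{9}$$

for every class. When $v(\mathcal F)=0$, we may choose $(m_j)$ with $\sum_jv_{m_j}(\mathcal F)\le\delta$. Then $u(\mathcal F)\le2\delta$, and $\delta$ is arbitrary. □

The dependence of $J$ on the sequence $(m_j)$ cannot be removed. If one $J$ served for $\delta=1/2$ and all sequences, (9) would give $D\le1/2+JR$, which is false for the process in Corollary 2.

If only classes of sets are considered, the relations in Theorem 2 remain sufficient. We do not claim that they are then necessary, since Propositions 4 and 5 produce classes of functions. Theorem 1 and its corollaries apply in both settings.
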